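# The 1-WL test does not distinguish clouds of bounded dimension from simplices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometric 1-WL test measures what message passing on pairwise distances can learn about a point cloud. It is known to confuse a planar hexagon with a three-dimensional cloud. We ask whether it gives any upper bound on dimension at all. Our main result is that it does not: there is a constant $d_0$ such that, for arbitrarily large $n$, some $n$-point cloud in $\mathbb R^{d_0}$ is indistinguishable from the vertex set of an $(n-1)$-dimensional simplex. The first cloud is a random cyclic subgroup of a torus. The second is built from its distances by repeated 2-lifts, with signs supplied by interlacing families. In the plane the answer is the opposite. A cloud that is indistinguishable from a planar one has dimension at most 3, and we determine exactly which planar clouds attain this bound.

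## 1 Introduction

**The geometric WL test.** Many neural networks for point clouds read their input only through the distances between points. When such a network passes messages between single points, its power is bounded by the geometric version of the Weisfeiler–Leman test of order one (1-WL). This test repeatedly recolors each point according to its distances to the points of each current color. We call two clouds *twins* if no number of iterations tells them apart.

Pozdnyakov and Ceriotti [12] found non-isometric twins in $\mathbb R^3$. Delle Rose, Kozachinskiy, Rojas, Petrache and Barceló [3] proved that twins in $\mathbb R^2$ are isometric. More generally, they proved that the test of order $d-1$ is complete in $\mathbb R^d$.

**The dimension of a twin.** These completeness theorems assume that both clouds lie in $\mathbb R^d$. The assumption matters, since the regular hexagon has a three-dimensional twin [3, Section 6]. The phenomenon is specific to order one: the spectral argument of [3, Section 7], applied to the centered Gram matrix, shows that 2-WL determines the dimension.

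In the hexagon example the test misses the dimension by one. How large can the error be? Is the dimension of a twin of a $d$-dimensional cloud bounded by some function of $d$?

**Our contribution.**

- We show that there is no such function. Clouds in one fixed dimension $d_0$ can have $n$ points, with $n$ arbitrarily large, and a twin of dimension $n-1$. This is the largest dimension that $n$ points can have.
- We show that twins of planar clouds have dimension at most 3. Equality is possible precisely for centrally symmetric clouds on three lines that form six acute angles.
- We show that twins of very large dimension require large color classes, and that they are close to low-dimensional subspaces.

The constant $d_0$ given by our proof is very large, and we do not compute it. We do not decide whether a bound exists for $3\le d<d_0$.

**Further related results.** The closest work is that of Nimer [11] on uniform measures. She constructs unions of 2-spheres, spanning spaces of arbitrarily large dimension, in which every point sees the same distribution of distances as on a single 2-sphere. This is a continuous counterpart of our main theorem. It rests on Archimedes' formula for the area of a spherical cap, and it does not give finite twins. She also describes finite sets whose points all see the same distances by edge colorings of complete graphs subject to a spectral condition. We use the same description.

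Kirchheim and Preiss [7] classified such finite sets in the plane; see also [8]. Li, Wang, Kang and Zhang [9] showed that clouds in $\mathbb R^3$ on which 1-WL fails must look highly symmetric. The first step of our planar proof uses barycenters of color classes as they do. Complete architectures based on 2-WL appear in [6].

Our tools are the 2-lifts of Bilu and Linial [2], the interlacing families of Marcus, Spielman and Srivastava [10], and a second moment computation modeled on that of Rogers for random lattices [13].

## 2 Formal Statement of the Main Result

A *cloud* is a nonempty finite subset $X$ of a Euclidean space, and $\dim X$ is the dimension of its affine span. Double braces denote multisets. The 1-WL test starts from a constant coloring $\chi_X^{(0)}$ and sets
$$\chi_X^{(i+1)}(x)=\Big(\chi_X^{(i)}(x),\ \{\!\{(\|x-x'\|,\chi_X^{(i)}(x'))\mid x'\in X\}\!\}\Big).$$
Clouds $X$ and $Y$, possibly in different spaces, are ***twins*** if
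$$\{\!\{\chi_X^{(i)}(x)\mid x\in X\}\!\}=\{\!\{\chi_Y^{(i)}(y)\mid y\in Y\}\!\}\qquad\text{for every } i.$$

**Theorem 2.1 (Main Theorem).** *There is a constant $d_0$ such that, for every sufficiently large power of two $n$, some $n$-point cloud in $\mathbb R^{d_0}$ has a twin of dimension $n-1$.*

**Theorem 2.2.** *Let $X\subseteq\mathbb R^2$ be a cloud with barycenter $0$. Every twin of $X$ has dimension at most 3. A twin of dimension 3 exists if and only if $X=-X$, the nonzero points of $X$ determine exactly three lines through $0$, and these lines cut the plane into six acute angles.*

**Organization of the paper.** Section 3 treats the plane and proves Theorem 2.2. Section 4, which can be read independently, proves Theorem 2.1. Section 5 gives two restrictions on twins that hold in every dimension.

## 3 Twins of planar clouds have dimension at most three

Let $X$ and $Y$ be twins with $n$ points, for now in any dimensions. The partition of their disjoint union by colors eventually stabilizes. Write $X_c$ and $Y_c$ for the points of stable color $c$. Then $|X_c|=|Y_c|$. Moreover, the multiset of distances from any $x\in X_c$ to $X_{c'}$ equals the multiset of distances from any $y\in Y_c$ to $Y_{c'}$.

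Put both barycenters at the origin, so that affine and linear spans agree. The Barycenter Lemma [3, Lemma 3.1] gives
$$\|x\|^2=\frac1n\sum_{x'\in X}\|x-x'\|^2-\frac1{2n^2}\sum_{x',x''\in X}\|x'-x''\|^2 .$$
Hence all points of $X_c$ and $Y_c$ have the same norm, and
$$\{\!\{\langle x,x'\rangle\mid x'\in X_{c'}\}\!\}=\{\!\{\langle y,y'\rangle\mid y'\in Y_{c'}\}\!\}\qquad(x\in X_c,\ y\in Y_c).\tag{1}$$
We discard the origin and rescale each class to consist of unit vectors, keeping classes separate even if they now overlap. This preserves (1) and all spans.

For a finite set $A$ of vectors, let
$$b(A)=\frac1{|A|}\sum_{a\in A}a,\qquad Q(A)=\frac1{|A|}\sum_{a\in A}aa^T .$$
By (1), the functions $x\mapsto\langle x,b(X_{c'})\rangle$ and $x\mapsto x^TQ(X_{c'})x$ are constant on each $X_c$. The corresponding functions take the same values on $Y_c$.

**Lemma 3.1 (The Moment Lemma).** *The families $(Q(X_c))_c$ and $(Q(Y_c))_c$ satisfy the same linear relations. If $Q(X_c)=\sum_i\lambda_iQ(X_{c_i})$, then $\operatorname{span}Y_c\subseteq\sum_i\operatorname{span}Y_{c_i}$, with equality if all $\lambda_i$ are positive.*

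*Proof.* The trace of $Q(X_c)Q(X_{c'})$ is the average of $\langle x,x'\rangle^2$ over $X_c\times X_{c'}$. By (1), the two families therefore have the same Gram matrix, and hence the same linear relations. The rest follows because $Q(A)$ is positive semidefinite with range $\operatorname{span}A$. ∎

From now on $X\subseteq\mathbb R^2$. We first deal with a single class.

**Lemma 3.2 (The Circle Lemma).** *Either $Y_c$ spans at most two dimensions, or $X_c$ is a regular hexagon and $Y_c$ consists of three antipodal pairs.*

*Proof.* Let $k=|X_c|$. We may assume $k\ge3$. If all points of a finite subset of a circle see the same multiset of distances, then its consecutive arcs alternate between two lengths $p\le q$, which are equal if $k$ is odd ([7]; see [8, Theorem 4]). For $k=3$ this determines the Gram matrix of $Y_c$, so let $k\ge4$. We measure distances along the unit sphere.

Suppose $p<q$. Each $y\in Y_c$ has one point $y'$ at distance $p$ and one point $y''$ at distance $q$. All other points are at distance at least $p+q$. The distance from $y'$ to $y''$ is neither $p$ nor $q$, so the triangle inequality forces it to equal $p+q$. Thus a walk with alternating steps $p$ and $q$ never turns. It follows a great circle and visits $k$ distinct points, so $Y_c$ spans a plane.

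Suppose $p=q=2\pi/k$. The pairs at distance $p$ form a 2-regular graph on $Y_c$. If some component is not a triangle, the same argument applies to it. Otherwise $k\ge6$. Take a point $y$ and a triangle $T$ with a vertex at distance $2p$ from $y$. The distances from $y$ to $T$ lie in $\{2p,3p\}$. Both values occur, since no distance occurs three times. Each nearer vertex lies on a shortest arc from $y$ to each farther vertex. If $3p<\pi$, this puts $T$ on a single half-circle starting at $y$, and two of its vertices coincide. So $k=6$, and each point of $Y_c$ has a point at distance $\pi$. ∎

*Proof of Theorem 2.2.* Assume $\dim Y\ge3$.

We claim that $b(X_c)=0$ for all $c$. Otherwise $b(X_c)$ and $b(Y_c)$ have the same nonzero norm. Project $X$ and $Y$ onto the orthogonal complements of these vectors. This preserves (1) and the equality of norms. The image of $X$ is collinear, so it satisfies $\sum_{x,x'}\langle x,x'\rangle^2=(\sum_x\|x\|^2)^2$. The image of $Y$ satisfies the same identity, and is collinear by Cauchy–Schwarz. Then $\dim Y\le2$, a contradiction.

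We now show, in three cases, that $X=-X$ lies on three lines and that $\dim Y=3$.

**Case 1:** *$Q(X_c)=I/2$ for all $c$.* By Lemma 3.1, every $Y_c$ spans $\operatorname{span}Y$. By Lemma 3.2, every $X_c$ is a regular hexagon and $\dim Y=3$.

Fix a class $Y_c=\{\pm v_1,\pm v_2,\pm v_3\}$, with signs chosen so that the three products $\langle v_i,v_j\rangle$, $i<j$, are equal. Their value is $1/2$, since $-1/2$ would give $v_1+v_2+v_3=0$. For $y$ in any class, put $t_i=\langle y,v_i\rangle$. Inverting the Gram matrix of the $v_i$ gives
$$1=\|y\|^2=2\sum_it_i^2-\tfrac12\Big(\sum_it_i\Big)^2.$$
By (1), up to signs the $t_i$ are the inner products of a planar unit vector with three unit vectors that sum to zero. Hence $\sum t_i^2=3/2$ and $\sum|t_i|=2\max|t_i|$. The displayed identity gives $|\sum t_i|=2$, so $\max|t_i|=1$. By (1) again, all the hexagons coincide.

In the remaining cases some $Q(X_c)$ differs from $I/2$, and we choose axes that diagonalize it. Then the squares of both coordinates are constant on each class. Since its barycenter is $0$, each class is an antipodal pair or a rectangle symmetric about the axes. By (1), each class of $Y$ consists of one or two antipodal pairs.

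**Case 2:** *some class is a pair $\pm u$ off the axes.* Since $\langle x,u\rangle^2$ is also constant on each class, all classes are pairs. Choose independent $v_1,v_2,v_3\in Y$, and points $u_1,u_2,u_3\in X$ of the same colors. The matrices $v_iv_i^T$ are independent. By Lemma 3.1, the $u_iu_i^T$ form a basis of the symmetric $2\times2$ matrices.

If $xx^T=\sum\lambda_iu_iu_i^T$ for some $x\in X$, then $yy^T=\sum\lambda_iv_iv_i^T$ for $y$ of the same color. This matrix has rank one, so only one $\lambda_i$ is nonzero. Hence $x=\pm u_i$ and $y=\pm v_i$.

**Case 3:** *every class has the form $\{(\pm\cos\phi_c,\pm\sin\phi_c)\}$ with $0\le\phi_c\le\pi/2$.* Let $\phi$ and $\psi$ be the smallest and largest of these angles. By Lemma 3.1, two classes with these angles together span $\operatorname{span}Y$, and $\phi<\psi$. A class with an intermediate angle would span $\operatorname{span}Y$ by itself, so there is no such class.

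Suppose that both extreme classes are rectangles, with counterparts $\{\pm y_1,\pm y_2\}$ and $\{\pm z_1,\pm z_2\}$ in $Y$. Each row and each column of the matrix $(|\langle y_i,z_j\rangle|)$ consists of $\cos(\phi-\psi)$ and $|\cos(\phi+\psi)|$. Therefore
$$|\langle y_1\wedge y_2,z_1\wedge z_2\rangle|\ge\cos^2(\phi-\psi)-\cos^2(\phi+\psi)=\sin2\phi\sin2\psi=\|y_1\wedge y_2\|\,\|z_1\wedge z_2\|.$$
By Cauchy–Schwarz the two planes coincide, contrary to $\dim Y\ge3$. Two pairs cannot span three dimensions either. So one extreme class is a pair and the other is a rectangle, as required.

**The angles.** In each case we obtained unit vectors $u_1,u_2,u_3$ on the three lines, and independent unit vectors $v_1,v_2,v_3$ with $|\langle v_i,v_j\rangle|=|\langle u_i,u_j\rangle|$. The Gram determinant of the $u_i$ is
$$1-\sum_{i<j}\langle u_i,u_j\rangle^2+2P=0,\qquad P=\prod_{i<j}\langle u_i,u_j\rangle .$$
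That of the $v_i$ is positive, so $P<0$. If $A,B,C$ are consecutive angles between the lines, with $A+B+C=\pi$, then $P=-\cos A\cos B\cos C$. Thus $P<0$ exactly when all the angles are acute.

Conversely, let $X=-X$ lie on three such lines. Changing the sign of $\langle u_1,u_2\rangle$ in the Gram matrix makes its determinant $-4P>0$. The result is the Gram matrix of independent unit vectors $v_i$. The map $tu_i\mapsto tv_i$ preserves the multiset of distances from any point to any antipodal pair. By induction on the iteration, antipodal points have equal colors and the map preserves colors. The image of $X$ is a twin of dimension 3. ∎

*Remark 3.3.* The six axes of the icosahedron have inner products $\pm1/\sqrt5$. Making all of them positive produces, in the same way, a twin of dimension 6.

## 4 Proof of Main Theorem

A cloud has ***profile*** $0=t_0\le t_1\le\dots\le t_{n-1}$ if these are the squared distances from each of its points to all of its points. Two clouds with the same profile are twins, because all their points receive the same color at every iteration. We give a condition under which a sequence is the profile of a simplex, and then meet this condition in bounded dimension.

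Throughout, $n$ is a power of two. Let $t_0\le\dots\le t_{n-1}$. For $b\in\{1,2,4,\dots,n/2\}$ and $0\le j<n/(2b)$, put
$$g_{b,j}(t)=\frac1b\sum_{i=0}^{b-1}\big(t_{(2j+1)b+i}-t_{2jb+i}\big)\ge0 .$$
This is the difference between the averages of two adjacent blocks of length $b$.

**Definition 1.** The sequence $t$ is ***steep at scale $b$*** if
$$g_{b,0}(t)>2\Big(\sum_{j\ge1}g_{b,j}(t)^2\Big)^{1/2}.$$
It is ***steep*** if it is steep at every scale.

Theorem 2.1 follows from the next two statements.

**Proposition 4.1 (The Realization Lemma).** *Every steep sequence with $t_0=0$ is the profile of a cloud of dimension $n-1$.*

**Proposition 4.2 (The Profile Lemma).** *There is a constant $d_0$ such that, for every sufficiently large power of two $n$, some $n$-point cloud in $\mathbb R^{d_0}$ has a steep profile.*

### 4.1 Building the simplex

We use the following result of Marcus, Spielman and Srivastava [10, Theorem 1.7]. Let $r_1,\dots,r_k$ be independent, finitely supported random vectors, and let $M=\sum r_ir_i^T$. Then $\mathbb E\det(xI-M)$ has real roots, and with positive probability the largest eigenvalue of $M$ is at most its largest root.

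The next lemma is a weighted form of their signing theorem. Its proof is theirs, with the classical arguments of Godsil–Gutman [4] and Heilmann–Lieb [5].

**Lemma 4.3 (The Signing Lemma).** *Let $W$ be a symmetric nonnegative matrix with zero diagonal, whose rows are permutations of one vector of Euclidean norm $\sigma$. Then some symmetric matrix $A$ with $|A_{uv}|=W_{uv}$ has all eigenvalues at least $-2\sigma$.*

*Proof.* Choose independent uniform signs $s_{uv}$ for $u<v$, and let $A_{uv}=A_{vu}=s_{uv}W_{uv}$. The vectors $r_{uv}=\sqrt{W_{uv}}\,(e_u+s_{uv}e_v)$ satisfy $\sum r_{uv}r_{uv}^T=\rho I+A$, where $\rho$ is the common row sum. So for some choice of signs, the largest eigenvalue of $A$ is at most the largest root of $\mathbb E\det(xI-A)$.

Let $\mu_U(x)$ be the expected principal minor of $xI-A$ on the index set $U$. Only involutions contribute to this expectation. Hence, for $u\in U$,
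$$\mu_U=x\,\mu_{U\setminus\{u\}}-\sum_{v\in U\setminus\{u\}}W_{uv}^2\,\mu_{U\setminus\{u,v\}} .$$
For $x>2\sigma$, induction on $|U|$ gives
$$\mu_U\ge(x-2\sigma^2/x)\,\mu_{U\setminus\{u\}}\ge(x/2)\,\mu_{U\setminus\{u\}}>0 .$$
Thus no root exceeds $2\sigma$. Finally, replace $A$ by $-A$. ∎

*Proof of Proposition 4.1.* We prove the following by induction on $n$, without assuming $t_0=0$:

> For every steep $t$ there is a symmetric Latin square $L$ on the symbols $0,\dots,n-1$, with zero diagonal, such that $T=(t_{L(u,v)})$ is negative definite on vectors with coordinate sum zero.

The case $n=1$ is trivial. For $n\ge2$, let
$$t'_j=\tfrac12(t_{2j}+t_{2j+1}),\qquad w_j=t_{2j+1}-t_{2j}=g_{1,j}(t).$$
Since $g_{b,j}(t')=g_{2b,j}(t)$, the sequence $t'$ is steep. Let $L'$ and $T'$ be given by induction.

Apply Lemma 4.3 to the matrix with off-diagonal entries $w_{L'(u,v)}$. Steepness at scale 1 says that $w_0>2\sigma$. So there is a symmetric $\{0,1\}$-valued function $s$, vanishing on the diagonal, for which
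$$R=\big((-1)^{s(u,v)}w_{L'(u,v)}\big)_{u,v}$$
is positive definite. For $\epsilon,\delta\in\{0,1\}$, define
$$L\big((u,\epsilon),(v,\delta)\big)=2L'(u,v)+\big((\epsilon+\delta+s(u,v))\bmod2\big).$$
This is a symmetric Latin square with zero diagonal. The corresponding entry of $T$ is $T'_{uv}-\frac12(-1)^{\epsilon+\delta}R_{uv}$. Given a vector $\xi$, put $\xi^\pm_u=\xi_{(u,0)}\pm\xi_{(u,1)}$. Then
$$\xi^TT\xi=(\xi^+)^TT'\xi^+-\tfrac12(\xi^-)^TR\,\xi^- .$$
If $\xi\neq0$ has sum zero, then so does $\xi^+$, and the right side is negative. This completes the induction.

Now let $t_0=0$, and let $\Pi$ be the orthogonal projection onto the vectors with sum zero. The matrix $G=-\frac12\Pi T\Pi$ is positive semidefinite of rank $n-1$, and $G_{uu}+G_{vv}-2G_{uv}=T_{uv}$. It is therefore the Gram matrix of a centered cloud of dimension $n-1$ whose squared distances are the entries of $T$. Every row of $T$ is a permutation of $t$. ∎

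### 4.2 A supply of steep sequences

**Lemma 4.4 (The Concavity Lemma).** *If $(t_i)$ is steep at scale $b$, and $h$ is concave and strictly increasing, then $(h(t_i))$ is steep at scale $b$.*

*Proof.* Let $\kappa>0$ be the least slope of a chord of $h$ between distinct values among $t_0,\dots,t_{2b-1}$. Chords between later values have slope at most $\kappa$. So applying $h$ multiplies $g_{b,0}$ by at least $\kappa$, and every other $g_{b,j}$ by at most $\kappa$. ∎

Fix $\beta=35/36$.

**Lemma 4.5 (The Power Lemma).** *For every $C$ there is $\alpha_0>0$, independent of $n$, with the following property. If*
$$x_0=0,\qquad \tfrac14\le x_1\le\dots\le x_{n-1},\qquad|x_i-i|\le Ci^\beta,\tag{2}$$
*then $(x_i^\alpha)$ is steep for every $0<\alpha\le\alpha_0$.*

*Proof.* For $0<\gamma<1/2$, let $\kappa_j=\int_{2j}^{2j+1}\big((s+1)^\gamma-s^\gamma\big)\,ds$. Then $\kappa_0=(2^{1+\gamma}-2)/(1+\gamma)$, and $\kappa_j\le\gamma(2j)^{\gamma-1}$ for $j\ge1$. As $\gamma\to0$,
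$$\frac{\kappa_0}\gamma\to2\ln2>1.38,\qquad\frac2\gamma\Big(\sum_{j\ge1}\kappa_j^2\Big)^{1/2}\le2^\gamma\sqrt{\zeta(2-2\gamma)}\to\frac\pi{\sqrt6}<1.29 .$$
We can therefore fix $\gamma>0$ such that $\beta+2\gamma<1$ and
$$\kappa_0>2\Big(\sum_{j\ge1}\kappa_j^2\Big)^{1/2}.\tag{3}$$
Put $z_i=x_i^\gamma$. Implied constants below depend only on $C$. Since $|s^\gamma-1|\le|s-1|$ for $s\ge0$, we have
$$|z_i-i^\gamma|\le Ci^{\beta+\gamma-1}\le C\qquad(i\ge1).\tag{4}$$

We first bound the tail. For $J\ge1$ and $J\le j<2J$, inequality (4) gives
$$g_{b,j}(z)\le\gamma b(2jb)^{\gamma-1}+2C(2jb)^{\beta+\gamma-1}=O(b^\gamma J^{\beta+\gamma-1}).$$
Also $g_{b,j}(z)\le z_{(2j+2)b-1}-z_{2jb}$, so these terms have sum $O((Jb)^\gamma)$. Multiplying the two bounds and summing over dyadic ranges, we obtain
$$\sum_{j\ge J}g_{b,j}(z)^2=O\big(b^{2\gamma}J^{\beta+2\gamma-1}\big).\tag{5}$$

**Large scales.** For fixed $j$, by (4), the quantity $b^{-\gamma}g_{b,j}(z)$ is within $2Cb^{-\gamma}$ of a Riemann sum for $\kappa_j$ with mesh $1/b$. It thus tends to $\kappa_j$ as $b\to\infty$, uniformly over all sequences (2) for which it is defined. By (3) and (5), there is $b_0=b_0(C)$ such that $z$ is steep at all scales $b\ge b_0$. By Lemma 4.4, so is $x^\alpha=z^{\alpha/\gamma}$ for every $\alpha\le\gamma$.

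**Small scales.** Let $b<b_0$ and $\alpha\le\gamma$. Then $g_{b,0}(x^\alpha)\ge x_b^\alpha/b\ge1/(4b_0)$. On $[1/4,\infty)$, the map $z\mapsto z^{\alpha/\gamma}$ has Lipschitz constant at most $4\alpha/\gamma$. So (5) gives
$$\Big(\sum_{j\ge1}g_{b,j}(x^\alpha)^2\Big)^{1/2}=O(\alpha b_0^\gamma).$$
This is less than $1/(8b_0)$ once $\alpha$ is small enough in terms of $C$. ∎

### 4.3 A torus with a convex volume function

Let $m\ge2$ and $\mathbb T=\mathbb R/\mathbb Z$. We represent points of $\mathbb T^m$ in the cube $[-\frac12,\frac12]^m$. Define $\Phi\colon\mathbb T^m\to\mathbb R^{3^m}$ by
$$\Phi(\theta)=2^{-(m+1)/2}\bigotimes_{i=1}^m(1,\cos2\pi\theta_i,\sin2\pi\theta_i).$$
Then
$$\|\Phi(\theta)-\Phi(\theta')\|^2=D(\theta-\theta'),\qquad D(\theta)=1-\prod_{i=1}^m\cos^2\pi\theta_i .$$
In particular, $\Phi$ is injective. The image of a finite subgroup has a profile, namely the sorted values of $D$ on that subgroup. Let $V(t)$ be the volume of $\{\theta\mid D(\theta)\le t\}$.

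**Lemma 4.6 (The Volume Lemma).** *The function $V^{2/m}$ is a convex, strictly increasing bijection of $[0,1]$.*

*Proof.* Fix a unit vector $\omega\in\mathbb R^m$, and let $s\ge0$ range over the interval on which $\sqrt s\,\omega$ lies in the cube. The function $s\mapsto\cos^2(\pi\sqrt s\,\omega_i)$ has derivative $-\pi^2\omega_i^2\,(\sin y)/y$, where $y=2\pi\sqrt s\,|\omega_i|\in[0,\pi]$. Hence it is nonnegative, nonincreasing and convex. Products preserve these three properties.

It follows that $s\mapsto D(\sqrt s\,\omega)$ is concave. It increases strictly from $0$ to $1$, reaching $1$ on the boundary of the cube. Its inverse $s_\omega(t)$ is therefore convex, continuous and strictly increasing on all of $[0,1]$. In polar coordinates,
$$V(t)^{2/m}=\Big(\frac1m\int_{S^{m-1}}s_\omega(t)^{m/2}\,d\omega\Big)^{2/m}.$$
This function is continuous and strictly increasing, and it is convex by Minkowski's inequality in $L^{m/2}$. Finally, $V(0)=0$ and $V(1)=1$. ∎

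### 4.4 Choosing the subgroup

**Lemma 4.7 (The Counting Lemma).** *There is an absolute constant $C$ with the following property. For every $m\ge20$ and every power of two $n$ that is large enough in terms of $m$, some subgroup $\Lambda\subseteq\mathbb T^m$ of order $n$ is such that the sorted values $x_i$ of $nV(D(\theta))$, $\theta\in\Lambda$, satisfy (2).*

It is essential that $C$ does not depend on $m$, as the following deduction shows.

*Proof of Proposition 4.2.* Take $C$ from Lemma 4.7 and then $\alpha_0$ from Lemma 4.5. Fix an integer $m\ge\max(20,2/\alpha_0)$ and put $d_0=3^m$. By Lemma 4.6, the inverse $h$ of $V^{2/m}$ is concave and strictly increasing. The cloud $\Phi(\Lambda)$ has profile
$$t_i=h\big(n^{-2/m}x_i^{2/m}\big),$$
which is steep by Lemmas 4.5 and 4.4. ∎

*Proof of Lemma 4.7.* Constants in $O(\cdot)$ are absolute, while those in $O_m(\cdot)$ may depend on $m$.

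Choose $z\in(\mathbb Z/n)^m$ uniformly at random, and put $\theta^k=kz/n$ for $k\in\mathbb Z/n$. For $\frac14\le x\le n$, let
$$B=B_x=\{\theta\mid nV(D(\theta))\le x\},\qquad Z(x)=\#\{k\ne0\mid\theta^k\in B_x\}.$$
The set $B$ has volume $v=x/n$. We show that $Z(x)$ is concentrated around $x$.

**Step 1: the shape of $B$.** As a subset of the cube, $B$ is convex, since $\log\cos$ is concave. It is also invariant under permutations and sign changes of the coordinates. If $w$ is the largest coordinate of a point of $B$, then $B$ contains the points $\pm we_i$. Hence
$$[-w/m,w/m]^m\subseteq B\subseteq[-w,w]^m,\qquad v^{1/m}\le2w\le m\,v^{1/m}.$$
Put $\eta=2n^{-1/4}$ and $\varepsilon=m\eta/w$. As $m\ge20$, we have $\varepsilon=O_m(n^{-1/5})$. Let $B^\pm$ be the image of $(1\pm\varepsilon)B$ in $\mathbb T^m$. Since $[-\eta,\eta]^m\subseteq\varepsilon B$, moving each coordinate by at most $\eta$ takes $B^-$ into $B$, and $B$ into $B^+$. For large $n$,
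$$(1-n^{-1/6})v\le\operatorname{vol}B^-\le\operatorname{vol}B^+\le(1+n^{-1/6})v .$$

For every integer $\lambda\ge1$, the proportion of any coset of $(\lambda^{-1}\mathbb Z/\mathbb Z)^m$ that lies in $B^+$ is at most
$$\lambda^{-m}+O_m(v).\tag{6}$$
Indeed, $B^+$ lies in the image of a cube of side $4w$. If $4w<1/\lambda$, it contains at most one point of the coset. Otherwise the proportion is at most $(8w)^m=O_m(v)$.

We also use a coupling. Suppose that $H$ is a finite subgroup of a closed subgroup $K$ of a torus, and that $H$ is $\eta$-dense in $K$ in the maximum norm. Then uniform random points of $H$ and $K$ can be coupled to be within $\eta$ of each other. To do so, round a uniform point of $K$ to a nearest point of $H$, breaking ties uniformly. The result is uniform by translation invariance. We apply this independently in each of the $m$ coordinates.

**Step 2: first moments.** Write $Z=Z_1+Z_2$, where $Z_1$ counts those $k$ whose order in $\mathbb Z/n$ is at least $\sqrt n$. Fewer than $\sqrt n$ elements have smaller order.

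If $k$ has order $\ell$, then $\theta^k$ is uniform on $(\ell^{-1}\mathbb Z/\mathbb Z)^m$. For $\ell\ge\sqrt n$, the coupling places $\Pr(\theta^k\in B)$ between the volumes of $B^-$ and $B^+$. For smaller $\ell$ we use (6). Thus
$$|\mathbb EZ_1-x|\le2xn^{-1/6},\qquad\mathbb EZ_2\le\sum_{\ell=2,4,8,\dots}\ell^{1-m}+O_m(v\sqrt n)\le2^{2-m}+xn^{-1/3}.\tag{7}$$

**Step 3: the second moment.** Let $k$ and $k'$, possibly equal, have order at least $\sqrt n$. Let $H\subseteq\mathbb T^2$ be generated by $(k/n,k'/n)$, so that $|H|\ge\sqrt n$. The $m$ coordinate pairs of $(\theta^k,\theta^{k'})$ are independent and uniform on $H$. The lattice
$$H^\perp=\{(p,q)\in\mathbb Z^2\mid pk+qk'\equiv0\pmod n\}$$
has index $|H|$ in $\mathbb Z^2$. Take a nonzero $(p,q)\in H^\perp$ that minimizes $\lambda=\max(|p|,|q|)$. By Minkowski's convex body theorem, $\lambda\le|H|^{1/2}$. Let
$$K=\{(s,s')\in\mathbb T^2\mid ps+qs'=0\}\supseteq H .$$
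The preimage of $H$ in $\mathbb R^2$ is the dual lattice of $H^\perp$. Extending $(p,q)$ to a basis of $H^\perp$ and taking the dual basis, we see that this preimage contains $(-q,p)/|H|$ and meets every line $ps+qs'=j$ with $j\in\mathbb Z$. Since $\lambda/|H|\le n^{-1/4}$, the group $H$ is $n^{-1/4}$-dense in $K$. In turn, $K$ is $(1/\lambda)$-dense in $\mathbb T^2$.

If $\lambda\ge n^{1/4}$, then $H$ is $\eta$-dense in $\mathbb T^2$, and the coupling gives
$$\Pr(\theta^k,\theta^{k'}\in B)\le(1+n^{-1/6})^2v^2 .$$
If $\lambda<n^{1/4}$, we couple with $K$ instead. Say $|q|=\lambda$. For a uniform point $(s,s')$ of $K$, the coordinate $s$ is uniform on $\mathbb T$. Given $s$, the coordinate $s'$ is uniform on a coset of $\lambda^{-1}\mathbb Z/\mathbb Z$. So (6) gives
$$\Pr(\theta^k,\theta^{k'}\in B)\le2v\big(\lambda^{-m}+O_m(v)\big).$$

There are $8\lambda$ vectors $(p,q)$ of maximum norm $\lambda$. Each lies in $H^\perp$ for at most $n\gcd(p,q,n)\le n\lambda$ pairs $(k,k')$. The pairs with $\lambda<n^{1/4}$ therefore contribute to $\mathbb EZ_1^2$ at most
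$$\sum_{\lambda<n^{1/4}}16\lambda^2x\big(\lambda^{-m}+O_m(v)\big)=O(x)+O_m(x^2n^{-1/4}).$$
For $n$ large in terms of $m$, we conclude that $\mathbb EZ_1^2\le x^2+O(x+x^2n^{-1/6})$. Together with (7), this gives $\mathbb E(Z_1-x)^2=O(x^{11/6})$ for $1\le x\le n$. Hence
$$\mathbb E|Z(x)-x|=O(x^{11/12})\qquad(1\le x\le n).\tag{8}$$

**Step 4: all radii at once.** By (8) and Markov's inequality, for every integer $j\ge1$ with $j^{36}\le n$,
$$\Pr\big(|Z(j^{36})-j^{36}|>Aj^{35}\big)=O\big(1/(Aj^2)\big).$$
For a large absolute constant $A$, these probabilities sum to less than $1/2$. By (7), we also have $\Pr(Z(1/4)>0)<1/3$. Fix $z$ for which none of these events occurs.

Since $Z(1/4)=0$, the points $\theta^k$ form a subgroup $\Lambda$ of order exactly $n$, and $x_1>1/4$. The function $Z$ is nondecreasing and $Z(n)=n-1$. Interpolating between the values $j^{36}$, we get
$$|Z(x)-x|\le C_1x^\beta\qquad(1/4\le x\le n)$$
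with $C_1$ absolute. Finally, $Z(x_i)\ge i$, while $Z(x)<i$ for $x<x_i$. So $|x_i-i|\le C_1x_i^\beta$ for $i\ge1$. This implies $x_i=O(i)$, and (2) follows. ∎

The proof of Theorem 2.1 is now complete.

## 5 On what 1-WL does know about dimension

In our construction all points have the same color. The next statement shows that large color classes are unavoidable. It also shows that the simplices must be thin in most directions.

**Proposition 5.1.** *Let $X\subseteq\mathbb R^d$ be a cloud and let $Y$ be a twin of $X$.*

1. *If all stable color classes have at most $s$ points, then $\dim Y\le s\,d(d+1)/2$.*
2. *If $X$ lies in a unit ball and $0<\varepsilon\le1$, then $Y$ lies within distance $2\varepsilon$ of a set of at most $(3/\varepsilon)^d$ points, and hence within $2\varepsilon$ of their affine span.*

*Proof.* The matrices $Q(X_c)$ span a space of dimension at most $d(d+1)/2$. By Lemma 3.1, that many classes suffice to span $\operatorname{span}Y$. This proves the first item.

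The second item uses the known invariance of fractional domination under 1-WL (see [1]). Here the classes are not rescaled. Let $N\subseteq X$ be a maximal set with pairwise distances greater than $\varepsilon$. Comparing volumes gives $|N|\le(3/\varepsilon)^d$. Give each point of $Y_c$ the weight $|N\cap X_c|/|X_c|$, so that the total weight is $|N|$.

Let $a_{cc'}$ be the number of points of color $c'$ within $\varepsilon$ of a point of color $c$. It is the same in both clouds, and $|X_c|a_{cc'}=|X_{c'}|a_{c'c}$. The closed $\varepsilon$-ball around a point of $Y_c$ has weight
$$\sum_{c'}a_{cc'}\frac{|N\cap X_{c'}|}{|X_{c'}|}=\frac1{|X_c|}\sum_{c'}a_{c'c}\,|N\cap X_{c'}|\ge1,$$
because every point of $X_c$ is within $\varepsilon$ of $N$. So a maximal subset of $Y$ with pairwise distances greater than $2\varepsilon$ has at most $|N|$ points. ∎

## 6 Conclusion and open problems

Let $f(d)$ be the supremum of the dimensions of twins of clouds in $\mathbb R^d$. We have shown that $f(2)=3$, that $f(3)\ge6$, and that $f(d)=\infty$ for $d\ge d_0$. Consequently, no network bounded by 1-WL, whatever its depth and width, can separate all large $d_0$-dimensional clouds from affinely independent ones. The test of order two, in contrast, determines the dimension exactly.

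The main open problem is to find the least $d$ with $f(d)=\infty$. For applications the most relevant case is $d=3$. Nimer's examples show that the analogue of $f(3)$ for measures is infinite. A proof that $f(3)$ is finite would therefore have to use the finiteness of the cloud in an essential way.

## References

[1] V. Arvind, F. Fuhlbrück, J. Köbler, O. Verbitsky. On the Weisfeiler–Leman dimension of fractional packing. *Information and Computation* 288, 2022.

[2] Y. Bilu, N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica* 26, 2006.

[3] V. Delle Rose, A. Kozachinskiy, C. Rojas, M. Petrache, P. Barceló. Three iterations of $(d-1)$-WL test distinguish non-isometric clouds of $d$-dimensional points. arXiv:2303.12853.

[4] C. D. Godsil, I. Gutman. On the matching polynomial of a graph. In *Algebraic Methods in Graph Theory*, North-Holland, 1981.

[5] O. J. Heilmann, E. H. Lieb. Theory of monomer-dimer systems. *Communications in Mathematical Physics* 25, 1972.

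[6] S. Hordan, T. Amir, N. Dym. Weisfeiler Leman for Euclidean equivariant machine learning. ICML 2024. arXiv:2402.02484.

[7] B. Kirchheim, D. Preiss. Uniformly distributed measures in Euclidean spaces. *Mathematica Scandinavica* 90, 2002.

[8] P. Laurain, M. Petrache. Classification of uniformly distributed measures of dimension 1 in general codimension. arXiv:1905.09601.

[9] Z. Li, X. Wang, S. Kang, M. Zhang. On the completeness of invariant geometric deep learning models. arXiv:2402.04836.

[10] A. W. Marcus, D. A. Spielman, N. Srivastava. Ramanujan graphs and the solution of the Kadison–Singer problem. *Proceedings of the ICM*, 2014. arXiv:1408.4421.

[11] A. D. Nimer. Conical 3-uniform measures: a family of new examples and characterizations. arXiv:1608.02604.

[12] S. N. Pozdnyakov, M. Ceriotti. Incompleteness of graph neural networks for points clouds in three dimensions. arXiv:2201.07136.

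[13] C. A. Rogers. Mean values over the space of lattices. *Acta Mathematica* 94, 1955.
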